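# A short proof of the consistency of the kick-one-out method in high-dimensional canonical discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the theorem of Oda, Suzuki, Yanagihara and Fujikoshi on the consistency of kick-one-out variable selection for normal populations with a common covariance matrix. As in their work, the ratio of dimension to sample size tends to a limit below one, and the number of groups and the distributions of the true variables are fixed. Each true variable makes a non-vanishing contribution to the Mahalanobis distance, and the penalty satisfies their two growth conditions. The proof applies one chi-squared tail inequality twice. A change of measure replaces all Wishart theory, non-central distributions and stochastic expansions. When the penalty is small enough relative to the signal, the argument also gives a finite-sample error bound.

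## 1 Introduction

Canonical discriminant analysis (CDA) separates $q+1$ populations

$$\Pi_i: N_p(\mu^{(i)},\Sigma)\quad(i=1,\dots,q+1)$$

by linear functions of the observation vector $x$. Here $\Sigma$ is positive definite. Take $n_i\ge1$ independent observations from $\Pi_i$, put $n=\sum_i n_i$, and arrange all observations as the rows of an $n\times p$ matrix $X$. Let $G$ be the $n\times(q+1)$ matrix of group indicators, and let

$$\bar\mu=\frac1n\sum_{i=1}^{q+1}n_i\mu^{(i)},\qquad \Omega=\frac1n\sum_{i=1}^{q+1}n_i(\mu^{(i)}-\bar\mu)(\mu^{(i)}-\bar\mu)'.$$

The coefficient vectors of the discriminant functions are the eigenvectors of $\Sigma^{-1}\Omega$ with positive eigenvalues. The true model $j_*\subset\omega=\{1,\dots,p\}$ consists of the coordinates at which at least one of these vectors is nonzero. A selection rule $\hat j$ is *consistent* if $P(\hat j=j_*)\to1$.

The kick-one-out (KOO) method retains a variable when deleting it from the full model increases an information criterion. It goes back to Zhao *et al.* (1986) and Nishii *et al.* (1988), who worked with fixed $p$. Fujikoshi and Sakurai (2018) treated two groups with growing $p$. Oda *et al.* (2019, Theorem 3.1) proved consistency for several groups, using a generalized information criterion (GIC), in the high-dimensional (HD) framework

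$$n\to\infty,\quad \frac{n_i}{n}\to\rho_i\in(0,1),\quad \frac pn\to c\in[0,1),\quad q,\ \#(j_*)\text{ fixed}.\tag{1}$$

In this framework the group means and the covariance matrix of the true subvector $x_{j_*}$ are also fixed (see section 2). Later work on KOO methods includes Oda *et al.* (2021), on response variables in multivariate regression, and Fujikoshi (2022). Our comparison is with the proof of Oda *et al.* (2019). It is the only proof of their theorem that we have examined, and we know of no simpler one.

The aim of this paper is to prove that theorem by elementary means. The difficulty is to show that the signal of a true variable survives regression on the other $p-1$ variables. Oda *et al.* (2019) derive a conditional non-central chi-squared law and bound its random non-centrality parameter by a stochastic expansion. We first suppose instead that the other variables are pure noise. The probability that they absorb nearly all of the signal is then at most $e^{-Cn}$, where $C$ can be made as large as we please by tightening "nearly all". Restoring their means costs only a fixed exponential factor.

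The individual tools are classical. Testing redundancy by adjusting for the other variables is due to Rao (1948). The standardization of the variables and the union bound over coordinates are those of Oda *et al.* (2019). Exchanging a random subspace for a random vector and then applying a Chernoff bound is the method of Dasgupta and Gupta (2003). The change of measure is the usual second-moment argument for likelihood ratios. Our contribution is to combine these tools so that the non-null distribution of the KOO statistic is never needed.

Section 2 describes the method and the assumptions, section 3 states the results, and section 4 compares the two proofs. The proofs are in the Appendix.

## 2 Preliminaries

In this section, we write the KOO method in terms of least squares and record the assumptions. Throughout, $n>p+q$. We write $P_A$ for the orthogonal projection onto the column space of $A$, $1_n$ for the vector of ones, and $\|\cdot\|$ for the Euclidean or Frobenius norm. For $k\in\omega$ we always put $\ell=\omega\setminus\{k\}$. The $k$-th column of $X$ is $X_k$, and the other columns form $X_\ell$.

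The within-group and total matrices of sums of squares and products are $W=X'(I_n-P_G)X$ and $T=X'(I_n-P_{1_n})X$. Let $w_k$ and $t_k$ be the Schur complements of $W_{\ell\ell}$ in $W$ and of $T_{\ell\ell}$ in $T$. In a Gram matrix, such a complement is the squared distance of one vector from the span of the others. Hence

$$w_k=\|(I_n-P_{(G,X_\ell)})X_k\|^2,\qquad t_k=\|(I_n-P_{(1_n,X_\ell)})X_k\|^2.\tag{2}$$

The GIC with penalty $\alpha>0$ enters only through the differences

$$\mathrm{GIC}(\ell)-\mathrm{GIC}(\omega)=n\log(t_k/w_k)-q\alpha,$$

and the KOO method selects the set $\hat j$ of those $k$ for which this difference is positive. Writing $\alpha=(n/q)\log(1+\beta)$ with $\beta>0$, we have

$$k\in\hat j\iff t_k-w_k>\beta w_k.\tag{3}$$

The matrix $\Sigma^{-1}\Omega$ is similar to a positive semi-definite matrix, so its eigenvectors with positive eigenvalues span its column space. Therefore

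$$k\notin j_*\iff\text{the $k$-th row of }\Sigma^{-1}\Omega\text{ is zero}.\tag{4}$$

Put $\delta=\mathrm{tr}(\Sigma^{-1}\Omega)$ and $\delta_\ell=\mathrm{tr}(\Sigma_{\ell\ell}^{-1}\Omega_{\ell\ell})$. Oda *et al.* (2019) make two assumptions, with constants $c_1,c_2>0$:

A1. The smallest eigenvalue of $\Sigma$ exceeds $c_1$.

A2. $\delta-\delta_\ell>c_2$ for every $k\in j_*$.

We shall not need A1.

Finally, let $D=\Sigma^{-1}\Omega$. By (4), $\mathrm{tr}\,D=\mathrm{tr}\,D_{j_*j_*}$ and $\Omega_{j_*j_*}=\Sigma_{j_*j_*}D_{j_*j_*}$. Since the parameters of $x_{j_*}$ are fixed, the HD framework gives

$$\delta=\mathrm{tr}(\Sigma_{j_*j_*}^{-1}\Omega_{j_*j_*})=O(1).\tag{5}$$

The convention that these parameters are fixed is implicit in Oda *et al.* (2019), who use it in their equation (A.2) to show that $\delta$ converges. We use it only through (5). Appendix E shows that the theorem would be false if these parameters could vary without restriction.

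## 3 Main Results

In this section, we state two lemmas and the consistency theorem. For independent $U\sim\chi^2(a)$ and $V\sim\chi^2(b)$, with $\chi^2(0)=0$, put $\psi_{a,b}(u)=P(U>uV)$. For $u>0$ and $0<s<1$, Markov's inequality gives

$$\psi_{a,b}(u)\le E[e^{s(U-uV)/2}]=(1-s)^{-a/2}(1+su)^{-b/2}.\tag{6}$$

Let $R$ and $Q$ be orthogonal projections of ranks $a$ and $b$ with $RQ=O$, and let $g\sim N_n(0,I_n)$ be independent of $(R,Q)$. Conditioning on $(R,Q)$ shows that

$$P(\|Rg\|^2>u\|Qg\|^2)=\psi_{a,b}(u).\tag{7}$$

The first lemma restates (3) in standardized variables (see Appendix A for the proof).

**Lemma 3.1.** *For each $k\in\omega$ there are a random $n\times(p-1)$ matrix $Z$ with mean $M$, a random $n$-vector $\varepsilon$ and a non-random $n$-vector $m$ with the following properties.*

(i) *The entries of $(Z-M,\varepsilon)$ are independent $N(0,1)$, and $\|M\|^2\le n\delta$.*

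(ii) *$P_Gm=m$, $1_n'm=0$ and $\|m\|^2=n(\delta-\delta_\ell)$. If $k\notin j_*$, then $m=0$.*

(iii) *With $R=P_{(G,Z)}-P_{(1_n,Z)}$ and $Q=I_n-P_{(G,Z)}$,*

$$k\in\hat j\iff\|R(m+\varepsilon)\|>\sqrt\beta\,\|Q\varepsilon\|.\tag{8}$$

The second lemma is the main step. It says that regression on $Z$ leaves a definite fraction of the signal $m$ (see Appendix B). Put

$$K=2\exp\left\{\frac{(2\delta+3)n}{n-p}\right\}.$$

**Lemma 3.2.** *Let $Z$ be an $n\times(p-1)$ matrix of independent normal entries with unit variance, whose mean $M$ satisfies $\|M\|^2\le n\delta$. For every non-random $m$ orthogonal to $1_n$,*

$$P\left(\|(I_n-P_{(1_n,Z)})m\|^2<\frac{\|m\|^2}{1+K}\right)\le e^{-n/2}.$$

The two lemmas and the triangle inequality give the theorem (see Appendix C). Part (ii) is Theorem 3.1 of Oda *et al.* (2019), with A1 omitted.

**Theorem 3.1.** (i) *If $16(1+K)\beta<\delta-\delta_\ell$ for every $k\in j_*$, then*

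$$P(\hat j\ne j_*)\le p\left\{\psi_{q,n-p-q}(\beta)+2e^{-n/2}\right\}.\tag{9}$$

(ii) *In the HD framework, the KOO method based on the GIC is consistent under* A2 *and the conditions*

C1. $p^{-1/(2r)}n\beta\to\infty$ *for some* $r\in\mathbb N$,

C2. $\beta\to0$.

*This remains true if the parameters of $x_{j_*}$ vary with $n$, provided that $\delta=O(1)$.*

The bound (9) also covers some cases outside the original theorem (see Appendix D).

**Corollary 3.1.** (i) *Let $q$, the group sizes, the parameters and the nonempty set $j_*$ vary with $n$, subject to $\delta=O(1)$ and $\limsup(p+q)/n<1$. The KOO method is consistent if*

$$\frac{n\beta}{q+\log p}\to\infty,\qquad\frac{\beta}{\min_{k\in j_*}(\delta-\delta_\ell)}\to0.$$

(ii) *In the HD framework and under* A2*, the KOO method based on the BIC $(\alpha=\log n)$ is consistent if $q(1-c)>2$.*

## 4 Conclusions

We have proved the consistency theorem of Oda *et al.* (2019) under their conditions. Their proof requires:

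- a factorization of the non-centrality matrix of a Wishart distribution, and a study of its limit (their Lemma 3.1);
- the conditional non-central law of $t_k-w_k$, obtained from a matrix inversion identity (their Lemma C.2);
- a stochastic expansion of a trace involving an inverse Wishart matrix (their Lemma C.3);
- a further expansion of the non-central statistic itself (their Appendix B).

Here the first item reduces to the norm identities in Lemma 3.1 and to (5). The other three are replaced by Lemma 3.2 and the triangle inequality. The same inequality (6) controls both false inclusion and the loss of a true signal.

The price is a crude constant, since $K$ grows exponentially with $\delta$. This does not affect the theorem, but the original expansion says more about the actual size of the KOO statistic of a true variable.

## Appendix

### A Proof of Lemma 3.1

Relabel the variables so that $k=p$, and let $e$ be the last coordinate vector of $\mathbb R^p$. Define a $p\times p$ matrix $A=(A_1,a)$ by

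$$A_1=\begin{pmatrix}\Sigma_{\ell\ell}^{-1/2}\\0'\end{pmatrix},\qquad a=\frac{\Sigma^{-1}e}{\sqrt{e'\Sigma^{-1}e}}.$$

Then $A'\Sigma A=I_p$, and so $AA'=\Sigma^{-1}$. Put

$$(Z,y)=(X-1_n\bar\mu')A,\qquad(M,m)=E[(Z,y)],\qquad\varepsilon=y-m.$$

The entries of $(Z-M,\varepsilon)$ are independent $N(0,1)$.

The columns of $E[X]-1_n\bar\mu'$ lie in the column space of $G$, are orthogonal to $1_n$, and have Gram matrix $n\Omega$. Hence $P_Gm=m$, $1_n'm=0$, and

$$\|M\|^2=n\,\mathrm{tr}(A_1'\Omega A_1)=n\delta_\ell,\qquad\|M\|^2+\|m\|^2=n\,\mathrm{tr}(A'\Omega A)=n\delta.$$

If $k\notin j_*$, then $a'\Omega=0'$ by (4), so $\|m\|^2=na'\Omega a=0$. This proves (i) and (ii).

The matrices $(1_n,Z)$ and $(1_n,X_\ell)$ have the same column space, as do $(G,Z)$ and $(G,X_\ell)$. Both spaces contain $y-a_pX_k$, where $a_p=e'a>0$. Thus (2) and $Qm=0$ give

$$a_p^2w_k=\|Qy\|^2=\|Q\varepsilon\|^2,\qquad a_p^2t_k=\|Qy\|^2+\|Ry\|^2.$$

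Substitution in (3) proves (iii). □

### B Proof of Lemma 3.2

We may assume $m\ne0$. Put $H=P_{(1_n,Z)}$. By Pythagoras' theorem, the event in question is

$$\mathcal E=\{\|Hm\|^2>K\|(I_n-H)m\|^2\}.$$

First, let $Z$ have the law $P_0$ under which its entries are independent $N(0,1)$. This law is invariant under $Z\mapsto\Gamma Z$ for every orthogonal $\Gamma$ fixing $1_n$, and such a map sends $H$ to $\Gamma H\Gamma'$. Hence $P_0(\mathcal E)$ is the same for all nonzero $m$ orthogonal to $1_n$.

We may therefore compute it with $m$ replaced by $(I_n-P_{1_n})g$, where $g\sim N_n(0,I_n)$ is independent of $Z$. The two vectors in $\mathcal E$ become $(H-P_{1_n})g$ and $(I_n-H)g$. These projections are mutually orthogonal and almost surely have ranks $p-1$ and $n-p$. By (7), and by (6) with $s=1/2$,

$$P_0(\mathcal E)=\psi_{p-1,n-p}(K)\le e^{n/2}(K/2)^{-(n-p)/2}=e^{-(\delta+1)n}.$$

Next, the actual law of $Z$ has density $L=\exp\{\mathrm{tr}(M'Z)-\|M\|^2/2\}$ with respect to $P_0$. Under $P_0$ we have $\mathrm{tr}(M'Z)\sim N(0,\|M\|^2)$, so $E_0[L^2]=e^{\|M\|^2}\le e^{n\delta}$. The Cauchy–Schwarz inequality gives

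$$P(\mathcal E)=E_0[L\,\mathbb 1_{\mathcal E}]\le\{e^{n\delta}P_0(\mathcal E)\}^{1/2}\le e^{-n/2}.\qquad\square$$

### C Proof of Theorem 3.1

First, we prove (i). Fix $k$ and use the notation of Lemma 3.1. Since $Z$ has a density, $(G,Z)$ almost surely has full column rank $p+q$. Thus $R$ and $Q$ have ranks $q$ and $n-p-q$. They satisfy $RQ=O$ and are independent of $\varepsilon$. Also $Rm=(I_n-P_{(1_n,Z)})m$, because $P_Gm=m$.

Consider the three inequalities

$$\|R\varepsilon\|\le\sqrt\beta\,\|Q\varepsilon\|,\qquad\|\varepsilon\|^2\le4n,\qquad\|Rm\|^2\ge\frac{n(\delta-\delta_\ell)}{1+K}.\tag{C.1}$$

By (7), the first fails with probability $\psi_{q,n-p-q}(\beta)$. The second fails with probability at most $e^{-n}E[e^{\|\varepsilon\|^2/4}]=e^{-n}2^{n/2}\le e^{-n/2}$. By Lemma 3.2, the third fails with probability at most $e^{-n/2}$.

Suppose that all three hold. If $k\notin j_*$, then $m=0$, and (8) gives $k\notin\hat j$. If $k\in j_*$, then $\|Rm\|^2>16n\beta\ge4\beta\|Q\varepsilon\|^2$. Hence

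$$\|R(m+\varepsilon)\|\ge\|Rm\|-\|R\varepsilon\|>\sqrt\beta\,\|Q\varepsilon\|,$$

and (8) gives $k\in\hat j$. So variable $k$ is treated correctly whenever (C.1) holds. Summing the failure probabilities over $k$ proves (9).

Next, we prove (ii). Since $\delta=O(1)$ and $c<1$, $K$ is bounded. By A2 and C2, the hypothesis of (i) holds for large $n$. Clearly $pe^{-n/2}\to0$. For $\beta\le2$ we have $\log(1+\beta/2)\ge\beta/4$, so (6) with $s=1/2$ gives

$$p\,\psi_{q,n-p-q}(\beta)\le p\,2^{q/2}e^{-(n-p-q)\beta/8}.\tag{C.2}$$

By C1, $n\beta\to\infty$ and eventually $p\le(n\beta)^{2r}$. The right side of (C.2) is therefore eventually at most $2^{q/2}(n\beta)^{2r}e^{-(1-c)n\beta/16}$, which tends to zero. □

### D Proof of Corollary 3.1

In (i), $K$ is bounded, so (9) applies for large $n$. Also $\beta\to0$, because $\delta-\delta_\ell\le\delta=O(1)$. The right side of (C.2) is at most $\exp\{q+\log p-(n-p-q)\beta/8\}$, which tends to zero.

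In (ii), $\beta=n^{q/n}-1\sim qn^{-1}\log n\to0$, so (9) again applies for large $n$. Choose $s\in(0,1)$ with $sq(1-c)>2$. By (6) and $p<n$,

$$p\,\psi_{q,n-p-q}(\beta)\le(1-s)^{-q/2}\,n^{1-sq(1-c)/2+o(1)}\to0.\qquad\square$$

### E An example with unbounded means

This example explains the convention in section 2 and is not used in the proofs. Let $p=2$, $q=1$, $n_1=n_2$, $\Sigma=I_2$ and $\mu^{(1)}=-\mu^{(2)}=(n,1)'$. Then $j_*=\{1,2\}$, and the two values of $\delta-\delta_\ell$ are $n^2$ and $1$. Thus A1 and A2 hold, but (5) does not.

For $k=2$, Appendix A gives $Z=nm+\zeta$ with $\zeta\sim N_n(0,I_n)$. Hence $\|Rm\|\le\|m-Z/n\|=\|\zeta\|/n$, and the left side of the inequality in (8) is bounded in probability. Under C1, the right side tends to infinity in probability. Therefore $P(2\in\hat j)\to0$.

## References

[1] Dasgupta, S. & Gupta, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures Algorithms*, **22**, 60–65.

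[2] Fujikoshi, Y. (2022). High-dimensional consistencies of KOO methods in multivariate regression model and discriminant analysis. *J. Multivariate Anal.*, **188**, 104860.

[3] Fujikoshi, Y. & Sakurai, T. (2018). Consistency of test-based criterion for selection of variables in high-dimensional two group-discriminant analysis. TR No. 18–4, *Statistical Research Group*, Hiroshima University.

[4] Nishii, R., Bai, Z. D. & Krishnaiah, P. R. (1988). Strong consistency of the information criterion for model selection in multivariate analysis. *Hiroshima Math. J.*, **18**, 451–462.

[5] Oda, R., Suzuki, Y., Yanagihara, H. & Fujikoshi, Y. (2019). A consistent variable selection method in high-dimensional canonical discriminant analysis. TR No. 19–4, *Statistical Research Group*, Hiroshima University.

[6] Oda, R., Yanagihara, H. & Fujikoshi, Y. (2021). On model selection consistency using a kick-one-out method for selecting response variables in high-dimensional multivariate linear regression. TR No. 21–7, *Statistical Research Group*, Hiroshima University.

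[7] Rao, C. R. (1948). Tests of significance in multivariate analysis. *Biometrika*, **35**, 58–79.

[8] Zhao, L. C., Krishnaiah, P. R. & Bai, Z. D. (1986). On detection of the number of signals in presence of white noise. *J. Multivariate Anal.*, **20**, 1–25.
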